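# A Short Correctness Proof for the Bound Propagation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the bound propagation algorithm of Korovin and Voronkov is sound, complete and terminating. The setting is the original one: a finite system of non-strict rational linear inequalities, any fixed limit on the propagation depth, and arbitrary choices of rules, variables and values. The proof rests on one linear identity and the pigeonhole principle.

## 1 Introduction

The bound propagation algorithm (BPA) of Korovin and Voronkov [7] searches for a solution of a system of linear inequalities in the manner of a SAT solver. It guesses values, propagates bounds up to a fixed depth, and explains each conflict by a consequence of the input called a *collapsing inequality*. It is related to conflict resolution [6] and has been implemented in Vampire [4]. Cheung [2] gives another description of it, adds certificates of infeasibility, and shows that it can take exponential time.

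The main result of [7] is that BPA terminates and is sound and complete (Theorems 6.2–6.4 there). This is not obvious, since there are infinitely many values to try, the variable order may change, and derived inequalities are discarded. The original proof first develops collapsing inequalities for arbitrary consistent sets of bounds, using Farkas's theorem and a variable-by-variable elimination argument (Theorem 3.5 and Appendix A). It then establishes seven invariants, one of which tracks a resolution rank. Finally, it refutes an infinite derivation by choosing a maximal stable prefix of the stack (Appendix C). For the related MCSAT calculus [3, 5], termination is proved by ordering the stacks, under the assumption that explanations come from a finite basis.

We prove the same three theorems from two observations.

1. BPA only collapses derivations from *decision* bounds, and all of these vanish at the current assignment. So a derived bound is recovered from its collapsing inequality by substitution. The general collapsing theorem and Farkas's theorem can be dropped.
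2. Erase from the stack everything except the inequalities attached to decisions. The remaining list is never the same after two different value changes. There are finitely many such lists, so we need neither an ordering on stacks nor an analysis of infinite derivations.

The counting also bounds the length of derivations in terms of the input and the depth limit alone.

Several ingredients come from [7] and are proved again here: the construction of collapsing inequalities, their independence of the decision values, the finiteness of the supply of resolvents, and the strict tightening of an interval at a value change. Proving termination by showing that a finite description never recurs is familiar from the simplex method [1]. Our comparison of proofs is with [7]; we have not examined the full texts of [2, 4].

Section 2 fixes notation and Section 3 proves the identity behind the first observation. Section 4 states the algorithm, Section 5 illustrates it, and Section 6 proves it correct. No external result is used.

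## 2 Preliminaries

Fix an integer $D\ge 0$ and a finite system $\mathcal L$ of non-strict linear inequalities in $n$ variables. All coefficients and constants are rational. We identify an inequality $I\ge0$ with the affine form $I$.

A *literal* is a variable $x$ or its negation $-x$. A *bound* on $x$ is a form $x+c$ (a lower bound) or $-x+c$ (an upper bound). Members of $\mathcal L$ with exactly one variable are scaled to be bounds.

**DEFINITION 2.1 (Bound-Resulting Resolution)** Let $I=d_1l_1+\dots+d_ml_m+c$ belong to $\mathcal L$, where the $d_i$ are positive and the $l_i$ are literals of distinct variables, listed in any order. From $I$ and bounds $b_i=-l_i+c_i$ one may infer

$$(I+d_2b_2+\dots+d_mb_m)/d_1, \tag{1}$$

which is a bound and does not require $b_1$, or

$$I+d_1b_1+\dots+d_mb_m, \tag{2}$$

which is a constant. □

A *propagation tree* is a tree of such inferences, in which the children of an inference derive its premises $b_i$. Each leaf is a bound, marked either as a member of $\mathcal L$ or as an *assumption*. The *depth* is the largest number of inferences on a branch.

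For a variable $x$ and a rational $v$, the *decision bounds* for $x=v$ are $x-v$ and $v-x$.

## 3 Collapsing Inequalities

**DEFINITION 3.1 (Collapsing Inequality)** Let $\Pi$ be a propagation tree. Replace every assumption by the zero form, and re-evaluate the expressions (1) and (2) from the leaves to the root, keeping each $I$ and each $d_i$. The form obtained at the root is the *collapsing inequality* $CI(\Pi)$. □

Thus $CI(\Pi)$ is the contribution of $\mathcal L$ to the conclusion of $\Pi$. Up to a positive factor, it is the inequality constructed in [7, Theorem 3.4].

**LEMMA 3.2**

1. $CI(\Pi)$ is a non-negative linear combination of members of $\mathcal L$.
2. If $\Pi$ has conclusion $b$ and its assumptions are decision bounds for $x_1=v_1,\dots,x_k=v_k$, then there are rationals $a_i$ such that
$$CI(\Pi)=b+a_1(x_1-v_1)+\dots+a_k(x_k-v_k). \tag{3}$$
3. The trees of depth at most $h$, with arbitrary assumptions, have only finitely many collapsing inequalities altogether.

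*Proof* Claims 1 and 2 hold at both kinds of leaves and are preserved by (1) and (2). Claim 3 is by induction on $h$. A leaf gives $0$ or a member of $\mathcal L$. Any other tree gives one of the finitely many expressions (1) and (2), with the $b_i$ replaced by collapsing inequalities of trees of smaller depth. □

## 4 Bound Propagation Algorithm

A *stack* $S$ is a sequence of entries of two kinds.

- A *propagated bound* is recorded together with a propagation tree for it. Its collapsing inequality is that of the tree.
- A *decision* $(x,v,P)$ contributes the two decision bounds for $x=v$. The set $P$ holds at most one inequality with positive coefficient of $x$, at most one with negative coefficient of $x$, and nothing else.

We write $S(x)$ for the set of reals satisfying all bounds on $x$ in $S$. The decisions of the current stack, from the bottom up, are always denoted by
$$(x_1,v_1,P_1),\ \dots,\ (x_k,v_k,P_k).$$

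The *level* of an inequality in $x_1,\dots,x_k$ is the largest $i$ such that $x_i$ occurs in it, or $0$ if it is constant. For a set $P$ of inequalities of level $i\ge1$, put
$$[P]=\{t\in\mathbb R : (v_1,\dots,v_{i-1},t)\text{ satisfies }P\}.$$
A single inequality defines a closed half-line, and $[\emptyset]=\mathbb R$.

A *state* is a stack $S$, a pair $S\parallel C$ where $C$ is an inequality called the *conflict*, or $\bot$. A *derivation* starts from the empty stack and applies the following rules in any order.

**Bound Propagation (BP):** $S\Rightarrow S\,b$. Here $b$ is a bound on some variable $x$, derived by a tree of depth at most $D$ whose assumptions are decision bounds of $S$. It must be consistent with $S$ and not implied by it, that is, $\emptyset\ne(S\,b)(x)\ne S(x)$.

**Decide (Dec):** $S\Rightarrow S\,(x,v,P)$. Here $x$ is a variable of $\mathcal L$ other than $x_1,\dots,x_k$, the rational $v$ lies in $S(x)$, and $S(x)\neq\{v\}$. The set $P$ consists of the collapsing inequalities of the strongest lower and the strongest upper bound on $x$ in $S$, where these exist.

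**Conflicting Bound (CB):** $S\Rightarrow S\parallel CI(\Pi)$. Here (2) yields a negative constant from a member of $\mathcal L$ and bounds in $S$. The tree $\Pi$ consists of this inference and the recorded trees of its premises, with decision bounds as assumptions. Its depth is at most $D+1$.

**Contradiction ($\bot$):** $S\parallel C\Rightarrow\bot$, if $C$ is a negative constant.

For the last two rules, let $C$ have level $i\ge1$ and write $S=V\,(x_i,v_i,P_i)\,U$. Obtain $P'$ from $P_i$ by removing the member, if any, whose coefficient of $x_i$ has the same sign as in $C$, and inserting $C$.

**Backjump Value (BV):** $S\parallel C\Rightarrow V\,(x_i,v,P')$, where $v$ is any rational in $[P']$.

**Backjump Conflict (BC):** $S\parallel C\Rightarrow V\parallel A+A'$, if $[P']=\emptyset$. In this case $P'$ has two members, which are positive multiples of forms $x_i+A$ and $-x_i+A'$. We call $A+A'$ their *resolvent* upon $x_i$.

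An application of either rule is a *backjump of level $i$*. Lemma 6.1 will show that the levels and sets $[P']$ used here are defined in every reachable state.

**Correspondence with [7].** Our $P_i$ is the bounding collapsing interval $BCI_{x_i}$, and $[P_i]$ is the interval between the bounds $lb_{x_i}$ and $ub_{x_i}$. Our $C$ is the conflicting collapsing inequality. We omit the conflicting bound, which is obtained from $C$ by substituting $v_1,\dots,v_{i-1}$. Rule (BV) combines (LBBV) and (UBBV), and (BC) combines (LBBC) and (UBBC). In (BP) we do not require the intermediate bounds of the tree to be new, which can only add derivations. Hence every derivation of [7] is a derivation in our sense, and (Dec) and (CB) have their original conditions.

## 5 Example

Let $D=1$ and let $\mathcal L$ consist of
$$I_1=z-x-y,\qquad I_2=-z+2y-1,\qquad I_3=-z+2x.$$
Put $C_1=I_1+I_2=y-x-1$ and $C_2=I_1+I_3=x-y$. After deciding $x=0$ and $y=0$, a derivation can continue as follows.

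$$
\begin{array}{ll}
 & (x,0,\emptyset)\,(y,0,\emptyset)\\
\Rightarrow_{BP} & (x,0,\emptyset)\,(y,0,\emptyset)\,(z\ge0)\\
\Rightarrow_{CB} & (x,0,\emptyset)\,(y,0,\emptyset)\,(z\ge0)\parallel C_1\\
\Rightarrow_{BV} & (x,0,\emptyset)\,(y,1,\{C_1\})\\
\Rightarrow_{BP} & (x,0,\emptyset)\,(y,1,\{C_1\})\,(z-1\ge0)\\
\Rightarrow_{CB} & (x,0,\emptyset)\,(y,1,\{C_1\})\,(z-1\ge0)\parallel C_2\\
\Rightarrow_{BC} & (x,0,\emptyset)\parallel -1\\
\Rightarrow_{\bot} & \bot
\end{array}
$$

Both bounds on $z$ have the collapsing inequality $I_1$. As (3) predicts, each is the result of substituting the current values of $x$ and $y$ into $I_1$.

## 6 Correctness of BPA

The *stored inequalities* of a state are the members of $P_1,\dots,P_k$ and the conflict, if there is one.

**LEMMA 6.1** Every reachable state other than $\bot$ has the following properties.

1. Each stored inequality is a non-negative linear combination of members of $\mathcal L$.
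2. For each $i$, the members of $P_i$ have level $i$, and $v_i\in[P_i]$.
3. The conflict, if any, contains only decision variables and is negative at $(v_1,\dots,v_k)$.

*Proof* Property 1 holds for collapsing inequalities by Lemma 3.2 and passes to resolvents.

We prove 2 and 3 by induction on the derivation. The stack changes only at the top, so nothing beneath a surviving entry changes. Hence property 2 persists for surviving decisions, and the assumptions of recorded trees remain decision bounds of the stack. It remains to check new decisions and new conflicts.

(Dec) Let $b$ be a bound on the undecided variable $x$. By (3), its collapsing inequality has the same coefficient of $x$ as $b$, has its other variables among $x_1,\dots,x_k$, and becomes $b$ when $v_1,\dots,v_k$ are substituted. So the members of $P$ have level $k+1$, and $[P]=S(x)$ contains $v$.

(CB) Apply (3), where $b$ is now a negative constant.

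(BV) The members of $P'$ have level $i$, and the rule requires $v\in[P']$.

(BC) The forms $A$ and $A'$ contain only $x_1,\dots,x_{i-1}$. Emptiness of $[P']$ means that $A'<-A$ at $(v_1,\dots,v_{i-1})$, so $A+A'$ is negative there. □

Call the list $(P_1,\dots,P_k)$ the *profile* of a state. It records neither decision values nor propagated bounds.

**LEMMA 6.2** No two (BV) steps of a derivation produce the same profile.

*Proof* First, a (BV) step of level $i$ strictly shrinks $[P_i]$. Indeed, by Lemma 6.1 the half-line $[\{C\}]$ misses $v_i$. The half-line it replaces, if any, has the same direction and contains $v_i$, so it contains $[\{C\}]$. Therefore
$$[P']=[P_i]\cap[\{C\}]\subsetneq[P_i]. \tag{4}$$

Now let $s<t$ be (BV) steps whose profiles have the same length $k$, so that both steps have level $k$. Let $j\le k$ be the least level of a backjump among steps $s+1,\dots,t$. In this range a (BC) step is immediately followed by a backjump of smaller level, since the derivation continues to step $t$. So all backjumps of level $j$ in the range are (BV) steps.

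Consequently these steps leave $x_1,\dots,x_j$ and $v_1,\dots,v_{j-1}$ fixed, as do all other steps of the range. Throughout the range, then, $[P_j]$ depends only on $P_j$. The set $P_j$ is changed only by the (BV) steps of level $j$, and there is at least one. By (4), $[P_j]$ is strictly smaller after step $t$ than after step $s$. Hence the two profiles differ in position $j$. □

Since $[P_i]$ starts as the set of values allowed by the bounds beneath the decision, (4) also shows that (BV) never makes the stack inconsistent.

**THEOREM 6.3 (Termination)** For every finite system $\mathcal L$ and depth limit $D$ there is a number $N$ such that every BPA derivation has at most $N$ steps.

*Proof* A stored inequality is created either as the collapsing inequality of a tree of depth at most $D+1$, or as the resolvent of two stored inequalities of strictly higher level. Its level lies between $0$ and $n$ and does not change while it is stored. So it arises from the finite set of Lemma 3.2(3), with $h=D+1$, by at most $n$ rounds of taking resolvents. All stored inequalities thus lie in a finite set $F$ determined by $\mathcal L$ and $D$.

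A profile is a list of at most $n$ subsets of $F$. By Lemma 6.2, the number of (BV) steps is at most the number of such lists.

It remains to bound a stretch of consecutive steps without (BV). Such a stretch consists of (Dec) and (BP) steps, followed by at most one (CB), at most $n$ (BC) and at most one ($\bot$) step. There are at most $n$ (Dec) steps. The bounds pushed by (BP) are pairwise distinct, and each is the conclusion of a tree of depth at most $D$ over one set of at most $2n$ decision bounds. The number of such trees is bounded in terms of $\mathcal L$ and $D$. □

**THEOREM 6.4 (Soundness)** If a BPA derivation reaches $\bot$, then $\mathcal L$ has no real solution.

*Proof* The last conflict is a negative constant. By Lemma 6.1 it is a non-negative linear combination of members of $\mathcal L$. □

**THEOREM 6.5 (Completeness)** If a BPA derivation reaches a stack $S$, without a conflict, to which neither (Dec) nor (CB) applies, then $\mathcal L$ has a rational solution.

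*Proof* Let $x$ be an undecided variable. All bounds on $x$ in $S$ were pushed by (BP), so $S(x)$ is a non-empty closed interval with rational or infinite endpoints. As (Dec) does not apply, it is a single point. Thus for every variable $x$, decided or not, there is a rational $\sigma(x)$ such that $S$ contains both $x-\sigma(x)$ and $\sigma(x)-x$.

Apply (2) to any $I\in\mathcal L$ and these bounds. They vanish at $\sigma$, so the resulting constant is the value of $I$ at $\sigma$. As (CB) does not apply, this value is non-negative. Hence $\sigma$ satisfies $\mathcal L$. □

A reachable state with a conflict always has a successor. At level $0$, rule ($\bot$) applies by Lemma 6.1. At a positive level, $[P']$ is either empty or contains a rational, so (BC) or (BV) applies. Therefore every derivation that is continued as long as possible ends, either in $\bot$ or in a stack as in Theorem 6.5, and so decides whether $\mathcal L$ is satisfiable.

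## 7 Conclusions

For finite systems of non-strict rational inequalities and any fixed depth limit, BPA is sound, complete and terminating under every strategy. Identity (3) takes the place of the collapsing theorem for arbitrary sets of bounds, which the algorithm does not need and which we have not reproved. Termination reduces to the fact that value changes never repeat a profile. Farkas's theorem is not used, and its infeasibility form follows: if $\mathcal L$ is unsatisfiable, the last conflict of any maximal derivation is a non-negative combination of $\mathcal L$ equal to a negative constant (compare the certificates of [2]).
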